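# Optical beam shaping and optimal transport: scaling laws for the minimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the least $L^2$ error of phase-only beam shaping decays as the space–bandwidth product $\beta$ grows. In every dimension, and for all soft-edged profiles whatever the shape of their supports, we prove that the optimal transport phase has error at most $\beta^{-1/2+o(1)}$. We also prove lower bounds valid for all measurable phases. They show that this exponent is exact whenever a connected beam is shaped into a disconnected target, and also for suitable intensities on any planar shape with a nonconvex outline. For on-axis shaping with finitely many lobes we obtain a complete dichotomy. In the plane, a thin ring has minimal error $\beta^{-1+o(1)}$, while the same ring with a narrow gap has minimal error $\beta^{-1/2+o(1)}$.

*Keywords:* Beam shaping; Scaling laws; Optimal transport; Stationary phase; Phase retrieval

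## 1. Introduction

### 1.1. Physical description and motivation of the problem

A phase mask redistributes light without absorbing it. Gemmer, Venkataramani, Durfee and Moloney [1] studied masks that turn an annular beam into a prescribed intensity along the optical axis. In the Fresnel approximation this amounts to prescribing the moduli of a function of one variable and of its Fourier transform. The same problem in two variables describes a hologram placed in front of a lens.

In [1] the minimal error is shown to be positive. It is bounded below by the uncertainty principle when a dimensionless parameter is small, and a stationary phase design is proposed when that parameter is large. In the second regime the quantitative bounds of [1] give no information. As its authors point out, without knowing the size of the minimum one cannot tell whether a stalled Gerchberg–Saxton iteration has found a good mask.

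We address two questions in this regime. How small is the minimum, and can any mask do substantially better than ray optics?

### 1.2. Mathematical formulation of the problem

A *profile* is a continuous, compactly supported function $g\ge0$ on $\mathbb R^d$ with $\|g\|=1$, where $\|\cdot\|$ is the $L^2$ norm. Throughout, $\beta\ge2$, $h=1/\beta$, and
$$\mathcal F_hu(\xi)=(2\pi h)^{-d/2}\int e^{-ix\cdot\xi/h}u(x)\,dx .$$
For an input profile $g$ and a target profile $G$, put
$$I[\phi]=\big\|G-|\mathcal F_h(ge^{i\phi})|\big\|,\qquad I_*(\beta)=\inf_\phi I[\phi],$$
with the infimum taken over all real measurable $\phi$. We write $\Omega=\{g>0\}$ and $K=\operatorname{supp}G$.

The functional of [1] is the case $d=1$, after both supports are rescaled to unit length. In the notation used there, our $\beta$ is $4kr_0W_0W_T/(4z_d^2-W_T^2)$, twice their parameter. Since $I_*=\inf_{\phi,\Psi}\|\mathcal F_h(ge^{i\phi})-Ge^{i\Psi}\|$, the minimal error is symmetric in $g$ and $G$.

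We call a profile *soft* if $g^{1/a}$ is smooth for every $a\ge1$. The usual bump functions, equal to a multiple of $e^{-1/p}$ where a smooth function $p$ is positive and to zero elsewhere, are soft. Thus every nonempty bounded open set is the positivity set of a soft profile.

By Brenier's theorem [2], there is a convex function $\varphi$ whose gradient pushes $g^2dx$ forward to $G^2d\xi$. We call $\beta\varphi$ the *transport phase*. For $d=1$ it is the stationary phase design of [1], up to orientation.

### 1.3. Connection with earlier work

Stationary phase designs go back at least to Romero and Dickey [3]. Swan et al. [4] use the transport phase in two dimensions, supported by formal stationary phase and numerical experiments; see also [5]. The classical error estimate requires a smooth phase with nondegenerate Hessian. However, $\nabla\varphi$ can be discontinuous when the target is not convex [6], and the Monge–Ampère equation degenerates where the profiles vanish. The partial regularity theorems of [7, 8] concern densities bounded away from zero. I know of no earlier error rate for general shapes.

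Bounds valid for every mask are known for diffraction efficiency and for spot arrays [9, 10]. They do not determine the decay of $I_*$. The bounds below cannot come from the uncertainty principle alone: if $g$ is smooth and $p$ is interior to $K$, then $ge^{ip\cdot x/h}$ sends only $O(h^n)$ of its power outside $K$, for every $n$.

Several tools are borrowed. These are Caffarelli's interior estimates [11], superpositions of Gaussian wave packets [12], the merging of discs around vortices [13], and the test functions of viscosity solution theory. The chord argument in Theorem 4.4 is classical for the eikonal equation; see [14]. Second-order bounds for convex potentials play a related role in entropic transport [15].

### 1.4. Organization of paper and summary of main results

In Section 2 we prove lower bounds for all phases. In Section 3 we prove that, for all soft profiles in every dimension,
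$$I[\beta\varphi]\le\beta^{-1/2+o(1)}. \tag{1.1}$$
For arbitrary smooth profiles, the class considered in [1], we obtain the bound $C(\log\beta/\beta)^{1/3}$. In Section 4 we combine these results into the following scaling laws for soft profiles.

| Input | Target | $I_*(\beta)$ | Theorem |
|---|---|---|---|
| connected, any $d$ | disconnected | $\beta^{-1/2+o(1)}$ | 4.1 |
| lobes, $d=1$ | lobes with the same powers | $O(\beta^{-n})$ for all $n$ | 4.2 |
| lobes, $d=1$ | lobes with different powers | $\beta^{-1/2+o(1)}$ | 4.2 |
| disc | any nonconvex outline, suitable intensity | $\beta^{-1/2+o(1)}$ | 4.3 |
| radial disc | thin radial ring | $\beta^{-1+o(1)}$ | 4.4 |
| radial disc | thin ring with a narrow gap | $\beta^{-1/2+o(1)}$ | 4.4 |

In every row with a finite exponent, the transport phase attains it. Section 5 discusses consequences and limitations.

## 2. Lower bounds obtained through Fourier analysis

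In this section $g$ and $G$ are arbitrary profiles. We write $D=-i\nabla$.

### 2.1. Accurate fields are locally plane waves

**Lemma 2.1.** *Let $w(z)=(1+|z|)^{-d-1}$. For every $\delta>0$ there is $\eta>0$ with the following property. If $F\in L^2$ has Fourier transform supported in $K$ and $\int(|F|-1)^2w\le\eta$, then for some $p\in K$ and $|c|=1$,*
$$\sup_z w(z)\,|F(z)-ce^{ip\cdot z}|\le\delta. \tag{2.1}$$

*Proof.* Suppose that $F_n$ violates (2.1) and $\int(|F_n|-1)^2w\to0$. There is a fixed Schwartz function $\kappa$ with $F_n=F_n*\kappa$. The Cauchy–Schwarz inequality therefore gives $|F_n|+|\nabla F_n|\le Cw^{-1/2}$. A subsequence converges in the norm $\sup w|\cdot|$ to a function $F$ with $|F|=1$ and spectrum in $K$.

By the Paley–Wiener–Schwartz theorem, $F$ is entire of exponential type. The identity $F(z)\overline{F(\bar z)}=1$ extends to $\mathbb C^d$, so $F$ has no zeros. Hence $F=e^Q$ with $Q$ entire and $\operatorname{Re}Q\le C(1+|z|)$, which forces $Q$ to be affine. Thus $F=ce^{ip\cdot z}$ with $p\in K$, a contradiction. ∎

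**Lemma 2.2.** *Suppose that $I_*^2=o(\varepsilon_h)$ along a sequence $h\to0$, where $0<\varepsilon_h\le1$. Then there are functions $f=f_h$ with $|\mathcal F_hf|=G$ and $\||f|-g\|\to0$, and numbers $\delta_h\to0$, with the following properties.*

*Among the closed cubes of the grid $h\mathbb Z^d$ that meet $\{g\ge\delta_h\}$, there are $o(\varepsilon_hh^{-d})$ "bad" cubes. Each remaining "good" cube $Q$ carries a vector $p_Q\in K$. For every fixed $\chi\in C_0^\infty$, uniformly over the good cubes,*
$$|f|=(1+o(1))\,g>0,\qquad \chi(hD)f=(\chi(p_Q)+o(1))f\qquad\text{on }Q. \tag{2.2}$$

*Proof.* Choose $u=ge^{i\phi}$ with $I[\phi]^2=o(\varepsilon_h)$, and define $f$ by $\mathcal F_hf=Ge^{i\arg\mathcal F_hu}$. Then $\||f|-g\|\le\|f-u\|=I[\phi]$.

Fix $\delta>0$. For small $h$, a cube meeting $\{g\ge\delta\}$ has centre $x$ with $g(x)\ge\delta/2$. Call it good if $F(z)=f(x+hz)/g(x)$ satisfies (2.1). Since $g$ is bounded and uniformly continuous, Lemma 2.1 shows that for small $h$ every bad cube satisfies
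$$\int(|f|-g)^2(x+hz)\,w(z)\,dz\ge c(\delta)>0.$$
The sum of the left side over all centres is at most $Ch^{-d}I[\phi]^2$. So there are $o(\varepsilon_hh^{-d})$ bad cubes.

This remains true for $\delta=\delta_h$ tending to zero slowly enough. We may also require the oscillation of $g$ on each cube to be $o(\delta_h)$. Now (2.2) follows from (2.1), because $\chi(D)$ is convolution with a Schwartz function. ∎

Taking $\chi(\xi)=\xi_j$ near $K$ gives the local wave vector on a good cube:
$$h\nabla\arg f=p_Q+o(1). \tag{2.3}$$

### 2.2. Consequences of a gap in the target

**Theorem 2.3.** *Let $K$ be the disjoint union of compact sets $K_1,\dots,K_n$, and suppose that $\liminf_{\beta\to\infty}\beta I_*^2=0$. Then $\Omega$ is a disjoint union of open sets $\Omega_j$ with $\int_{\Omega_j}g^2=\int_{K_j}G^2$.*

*Proof.* Apply Lemma 2.2 with $\varepsilon_h=h$. Let $\chi_j$ equal $1$ near $K_j$ and $0$ near the other parts of $K$, and put $f_j=\chi_j(hD)f$. Let $A_j$ be the union of the good cubes with $p_Q\in K_j$.

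By (2.2), $f_j/f$ is close to $1$ on these cubes and close to $0$ on the other good cubes. Hence two good cubes that touch belong to the same $A_j$. In any ball compactly contained in $\Omega$, the perimeter of $A_j$ is therefore at most $Ch^{d-1}$ times the number of bad cubes. This tends to zero, as does the volume of the bad cubes.

By compactness in $BV$, along a subsequence the functions $1_{A_j}$ converge in $L^1_{\rm loc}(\Omega)$ to locally constant functions $1_{\Omega_j}$ with sum $1$. Finally,
$$\int_{K_j}G^2=\|f_j\|^2\ge\int_{A_j}|f_j|^2\longrightarrow\int_{\Omega_j}g^2 .$$
Both ends sum to $1$ over $j$, so equality holds for each $j$. ∎

### 2.3. A constraint for connected targets in the plane

Let $d=2$, and let $\mathbb D$ be the open unit disc. Write $\widehat K$ for the union of $K$ with the bounded components of its complement.

We say that a function $v$ on $\mathbb D$ is *subordinate* to a compact set $L$ if two conditions hold:

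1. $v$ is Lipschitz with constant at most $\max_L|\xi|$.
2. $\nabla\zeta(x)\in L$ whenever $\zeta$ is smooth and $v-\zeta$ has a local maximum or minimum at $x$.

By adding a quadratic to $\zeta$, it suffices to test strict extrema. Consequently the property passes to uniform limits.

**Theorem 2.4.** *Let $\Omega=\mathbb D$. Assume either*

*(i) $\liminf\beta^2I_*^2=0$ and $L=K$, or*

*(ii) $\liminf(\beta\log\beta)I_*^2=0$ and $L=\widehat K$.*

*Then there is a function $v$ subordinate to $L$ such that*
$$\int g^2\,\Phi(\nabla v)\le\int G^2\,\Phi\qquad\text{for every convex }\Phi:\mathbb R^2\to\mathbb R. \tag{2.4}$$
*In particular, $\int g^2\nabla v=\int\xi\,G^2$.*

*Proof.* We first treat (ii). Lemma 2.2 gives $N$ bad squares, where $Nh\log(1/h)\to0$. Choose $\rho_h\to1$ with $\overline B_{\rho_h}\subset\{g\ge\delta_h\}$.

*Step 1: removing the vortices.* Cover each bad square by a disc of radius $h$. Whenever two closed discs meet, replace them by a disc that contains both and whose radius is the sum of their radii. We end with disjoint closed discs, with centres $z_j$ and radii $r_j$, such that $\sum r_j\le Nh$. Decrease $\rho_h$ by $o(1)$ so that $\partial B_{\rho_h}$ misses them, and discard those lying outside.

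By (2.3), the winding number $n_j$ of $f$ around the $j$th disc satisfies $|n_j|\le Cr_j/h$. Hence $n=\sum|n_j|\le CN$. In complex notation, $f(z)\prod(z-z_j)^{-n_j}$ has a single-valued argument $v_h/h$ on the perforated disc, and
$$|\nabla v_h-h\nabla\arg f|\le h\sum_j\frac{|n_j|}{|z-z_j|}. \tag{2.5}$$

If $n>0$, we estimate this sum by Cartan's argument. Count $z_j$ with multiplicity $|n_j|$, and put $\lambda=(hn(1+\log n))^{1/2}\to0$. Call $z$ exceptional if, for some $l\ge1$, the disc $B(z,l\lambda/n)$ contains at least $l$ of the points. A disjoint family of such discs is finite and has total radius at most $\lambda$. By the Vitali covering lemma, the exceptional set is covered by finitely many open discs of total radius at most $5\lambda$. At any other $z$, the $l$th nearest point is at distance at least $l\lambda/n$. There the right side of (2.5) is at most $hn(1+\log n)/\lambda=\lambda$.

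Merge the new discs with the old ones, and decrease $\rho_h$ once more. We obtain a set $V_h$, equal to $\overline B_{\rho_h}$ with the interiors of disjoint closed discs of total radius $o(1)$ removed. On $V_h$, the function $v_h$ is smooth and $\nabla v_h=p_Q+o(1)$.

*Step 2: the limit.* Two points of $V_h$ can be joined in $V_h$ by a path at most $\pi/2$ times as long as their distance, by going around the holes. So the $v_h$ extend to uniformly Lipschitz functions on the plane. After subtracting constants and passing to a subsequence, $v_h\to v$ uniformly on $\mathbb D$, and the gradients converge weakly.

The $L^2$ norm of $f$ outside $V_h$ tends to zero. Hence, for $\chi\in C_0^\infty$, (2.2) gives
$$\int G^2\chi=\int\bar f\,\chi(hD)f=\int g^2\chi(\nabla v_h)+o(1).$$
This extends to continuous $\chi$, and weak lower semicontinuity yields (2.4). The choice $\Phi(p)=(|p|-\max_K|\xi|)_+$ gives the required Lipschitz constant.

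*Step 3: test functions.* Suppose that $v-\zeta$ has a strict local maximum at $x_0$ and that $p=\nabla\zeta(x_0)\notin\widehat K$. Join $p$ to infinity by a path $\gamma$ with $\operatorname{dist}(\gamma,K)>2\sigma>0$. Take a small closed disc $B$ about $x_0$ on which $|\nabla\zeta-p|<\sigma$ and the maximum is strict.

The values of $v_h-\zeta$ on the closed holes in $B$ form a set of measure $o(1)$. For small $h$ we can therefore pick a level outside this set, strictly between $\max_{\partial B}(v_h-\zeta)$ and $(v_h-\zeta)(x_0)$. The corresponding level set in $B$ is nonempty, compact, and interior to $B\cap V_h$. On it, $\nabla(v_h-\zeta)$ lies within $2\sigma$ of $K-p$. It therefore avoids the path $\gamma-p$, which joins $0$ to infinity.

In particular this gradient does not vanish, so the level set contains a smooth simple closed curve. The gradient is normal to that curve and winds once around $0$. This is impossible for a loop that avoids $\gamma-p$. Minima are treated in the same way.

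In case (i), Lemma 2.2 leaves no bad squares for small $h$, so there are no holes. Step 2 is unchanged. A strict extremum of $v-\zeta$ at $x_0$ is a limit of extrema $x_h$ of $v_h-\zeta$. At these points $\nabla\zeta(x_h)=\nabla v_h(x_h)$ is within $o(1)$ of $K$. ∎

## 3. Stationary phase construction

### 3.1. The error of the transport phase

Put $\mu=g^2dx$ and $\nu=G^2d\xi$. The potential $\varphi$ can be taken Lipschitz on $\mathbb R^d$. Replace it by $\max(\varphi,|x|^2/2-C)$, with $C$ so large that nothing changes near $\operatorname{supp}g$, and let $\psi$ be its Legendre transform. Both functions are finite and convex, and outside a ball they differ from $|\cdot|^2/2$ by constants. The map $\nabla\psi$ pushes $\nu$ to $\mu$. Since the subdifferentials are inverse to each other,
$$\nu(\partial\varphi(U))=\mu(U)\qquad\text{for Borel sets }U. \tag{3.1}$$

**Theorem 3.1.** *Let $a\ge1$, and let $g,G$ be profiles such that $g^{1/a}$ and $G^{1/a}$ are Lipschitz. Then*
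$$I[\beta\varphi]\le\big\|\mathcal F_h(ge^{i\beta\varphi})-e^{i\pi d/4}Ge^{-i\beta\psi}\big\|\le C\Big(\frac{\log\beta}{\beta}\Big)^{\frac a{2a+2}}.$$

Letting $a\to\infty$ gives (1.1). Every smooth profile satisfies $|\nabla g|^2\le Cg$, so the case $a=2$ applies to all smooth profiles.

The proof has two parts. We show that $\varphi$ is nearly quadratic on a suitable ellipsoid around most points. We then add up Gaussian packets fitted to these ellipsoids.

### 3.2. Quantitative regularity of the ray map

Fix $s\in(0,2)$ with $s\neq1$. The norm of $C^s$ is the sum of the supremum norms of the derivatives of order less than $s$ and the top Hölder seminorm. For matrices we use the operator norm. Write
$$H_x=\nabla^2\varphi(x),\qquad |y|_x^2=H_xy\cdot y,\qquad \mathcal E(x,t)=\{y:|y-x|_x^2<t\}.$$

Call $x$ *$t$-regular* if the following conditions hold.

1. $g(x)>0$, $H_x$ exists and is positive definite, and $\varphi$ is $C^2$ on $\mathcal E(x,t)$.
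2. In the coordinates $y=x+\sqrt t\,H_x^{-1/2}z$, the functions
$$H_x^{-1/2}H_yH_x^{-1/2}-\mathrm{Id}\qquad\text{and}\qquad g(y)/g(x)-1 \tag{3.2}$$
have norm at most $1/10$ in $C^s(B_1)$.
3. The same two conditions hold for $(\psi,G)$ at $\xi=\nabla\varphi(x)$.

Let $\mathcal R_t$ be the set of these points. It decreases with $t$, and $\nabla\varphi(\mathcal R_t)$ is the corresponding set for the reversed problem. At a regular point, $\nabla^2\psi(\xi)=H_x^{-1}$, and (3.1) gives
$$g(x)^2=G(\xi)^2\det H_x. \tag{3.3}$$

The functions (3.2) vanish at the centre. Replacing $t$ by $\theta t$ with $\theta<1$ therefore reduces their norms by a factor $O(\theta^{\min(s,1)/2})$. The same estimate holds after moving the centre within $\mathcal E(x,\theta t)$. It also holds on the dual side, because $\nabla\varphi$ maps this ellipsoid into the dual ellipsoid of height $2\theta t$. Hence there is $C_1=C_1(d,s)$ such that
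$$y\in\mathcal R_t,\quad t\ge C_1\tau\quad\Longrightarrow\quad\mathcal E(y,\tau)\subset\mathcal R_\tau. \tag{3.4}$$

Let $\Theta_\varphi(x)$ be the least $M$ such that
$$\varphi(y)\le\varphi(x)+\nabla\varphi(x)\cdot(y-x)+\tfrac M2|y-x|^2\qquad\text{for all }y,$$
with $\Theta_\varphi(x)=\infty$ if $\varphi$ is not differentiable at $x$ or no such $M$ exists. Define $\Theta_\psi$ similarly.

**Lemma 3.2.** *For large $M$, the sets $\{\Theta_\varphi>M\}$ and $\{\Theta_\psi>M\}$ have Lebesgue measure at most $C/M$.*

*Proof.* Let $\mathcal M$ be the maximal function of the measure $\Delta\varphi$. Subtracting a supporting affine function at $x$ leaves a nonnegative convex function. Its mean over $\partial B(x,r)$ is
$$\int_0^r\frac{\Delta\varphi(B(x,\varrho))}{|\partial B_\varrho|}\,d\varrho\le Cr^2\mathcal M(x).$$
Its value at $y$ is at most $2^d$ times its mean over $B(x,2|y-x|)$. Thus $\Theta_\varphi\le C\mathcal M$. The measure $\Delta\varphi$ is bounded by a multiple of Lebesgue measure plus a finite measure, so the weak-type maximal inequality applies. The same argument works for $\psi$. ∎

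We use Caffarelli's interior estimates, with their Schauder consequences, in the following form [11, Chapter 4]. Let $Z'\subset B_d$ be open and convex and contain a ball of radius $c$. Let $V$ be convex, constant on $\partial Z'$, and an Alexandrov solution of $\det\nabla^2V=F$, where $c\le F\le1/c$. Then $V\in C^{1,\gamma}_{\rm loc}$ for some $\gamma>0$. If $F\in C^\sigma_{\rm loc}$ for a noninteger $\sigma>0$, then $V\in C^{2+\sigma}_{\rm loc}$. The bounds depend only on $d$, $c$ and the distance to $\partial Z'$, and in the second case on $\sigma$ and the interior $C^\sigma$ bounds for $F$.

**Lemma 3.3.** *Let $g^{1/a}$ and $G^{1/a}$ be Lipschitz, and also $C^2$ if $s>1$. There is $c>0$ with the following property. If $0<r\le1$, $\xi=\nabla\varphi(x)$, and*
$$g(x),\,G(\xi)\ge r^a,\qquad\Theta_\varphi(x),\,\Theta_\psi(\xi)\le M,$$
*then $x\in\mathcal R_t$ for $t=cr^2/M$.*

*Proof.* Translate and subtract affine functions so that $x=\xi=0$ and $\varphi(0)=\psi(0)=0$. By Legendre duality,
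$$\frac{|y|^2}{2M}\le\varphi(y)\le\frac M2|y|^2 .$$
On a ball of radius $\rho=c_0r$, the functions $g/g(0)$ and $G/G(0)$ lie in $[1/2,2]$. Their first derivatives are $O(r^{-1})$ there, and if $s>1$ their second derivatives are $O(r^{-2})$.

*Step 1: normalization.* Let $\tau=\epsilon^2\rho^2/M$. The convex set $\{\varphi<\tau\}$ contains $B_{\sqrt{2\tau/M}}$ and lies in $B_{\sqrt2\epsilon\rho}$. By John's lemma, a substitution $y=y_0+Az$ with $A$ symmetric turns it into a set $Z$ with $B_1\subset Z\subset B_d$. These inclusions give
$$|y_0|+\|A\|+\|\tau A^{-1}\|\le C_d\,\epsilon\rho .$$
Define
$$V(z)=\frac{\varphi(y_0+Az)}{\tau},\qquad p(z)=\frac{g(y_0+Az)^2}{g(0)^2},\qquad q(\zeta)=\frac{G(\tau A^{-1}\zeta)^2}{G(0)^2}.$$
By (3.1), there is a constant $\lambda>0$ such that $\int_{\partial V(U)}q=\lambda\int_Up$ for Borel $U$.

Let $\Lambda$ be a large dimensional constant, fixed below. Choose $\epsilon$ so small that on $B_\Lambda$ the functions $p,q$ lie in $[1/4,4]$, with the above derivatives uniformly bounded. For $U\subset Z$ we then have
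$$|\partial V(U)\cap B_\Lambda|\le16\lambda|U|,\qquad\text{and}\qquad\lambda|U|\le16|\partial V(U)|\ \text{ if }\partial V(U)\subset B_\Lambda. \tag{3.5}$$

Since $0\le V\le1$ on $Z$, we have $\partial V(B_{1/2})\subset\overline B_2$. Since $V=1$ on $\partial Z$ and $V(z_0)=0$ at the point $z_0$ corresponding to $y=0$, we have $\partial V(Z)\supset B_{1/(2d)}$. Thus (3.5) gives $c_d\le\lambda\le C_d$.

*Step 2: the gradient stays where $q$ is controlled.* Let $V(z)\le1/2$, and put $\delta=\operatorname{dist}(z,\partial Z)$. Consider the convex set
$$P=\{\zeta:\ \zeta\cdot(z'-z)<1/2\text{ for all }z'\in\overline Z\}.$$
For $\zeta\in P$, the function $z'\mapsto V(z')-\zeta\cdot z'$ is larger on $\partial Z$ than at $z$. Hence $P\subset\partial V(Z)$.

The set $P$ contains $B_{1/(4d)}$. It also contains the vector of length $1/(4\delta)$ pointing from $z$ towards a nearest boundary point. By (3.5),
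$$c_d\min(\Lambda,1/\delta)\le|P\cap B_\Lambda|\le C_d .$$
For large $\Lambda$ this forces $\delta\ge\delta_0(d)$. All subgradients at $z$ then have length at most $1/\delta_0$. We take $\Lambda>1/\delta_0$.

*Step 3: interior estimates.* On $Z'=\{V<1/2\}$, the function $V$ is now an Alexandrov solution of
$$\det\nabla^2V=\lambda p/q(\nabla V).$$
The right side lies between positive dimensional constants, and $Z'\supset B(z_0,\delta_0/2)$. The $C^{1,\gamma}$ estimate makes the right side Hölder continuous. Repeated use of the higher estimates then bounds $V$ in $C^{2+s}(B(z_0,\delta_0/4))$. The equation gives $C^{-1}\le\nabla^2V\le C$ on this ball.

Consequently the functions (3.2) have bounded $C^s$ norms at a height comparable to $\tau$. Reducing the height by a fixed factor makes these norms at most $1/10$. The argument for $(\psi,G)$ is identical. ∎

We have $\mu\{g<r^a\}+\nu\{G<r^a\}\le Cr^{2a}$. Taking $M=r^{-2a}$ and $t=cr^{2a+2}$ in the two lemmas therefore gives
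$$\mu(\mathcal R_t^c)\le Ct^{a/(a+1)}\qquad(t>0). \tag{3.6}$$

### 3.3. Superposition of Gaussian packets

**Lemma 3.4.** *Suppose that $\mu(\mathcal R_t^c)\le Ct^\theta$ for all $t>0$, where $0<\theta<s$. Then*
$$\big\|\mathcal F_h(ge^{i\varphi/h})-e^{i\pi d/4}Ge^{-i\psi/h}\big\|^2\le C\big(h\log(1/h)\big)^\theta .$$

*Proof.* Let $\tau=Nh\log(1/h)$, with $N$ a large constant. For $x\in\mathcal R_\tau$ and $\xi=\nabla\varphi(x)$, set
$$b_x(y)=\frac{(\det H_x)^{1/2}}{(2\pi h)^{d/2}}\exp\Big(\frac ih\big[\varphi(x)+\xi\cdot(y-x)\big]-\frac{|y-x|_x^2}{2h}\Big),\qquad W=\int_{\mathcal R_\tau}g(x)\,b_x\,dx .$$
Build $b^*_\xi$ and $W^*$ in the same way from $(\psi,G)$.

A Gaussian integral and the identity $\varphi(x)+\psi(\xi)=x\cdot\xi$ give $\mathcal F_hb_x=(\det H_x)^{1/2}\,\overline{b^*_\xi}$. By (3.3), $g(x)(\det H_x)^{1/2}dx=G(\xi)\,d\xi$. We thus have the exact identity
$$\mathcal F_hW=\overline{W^*}. \tag{3.7}$$
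It suffices to prove
$$\big\|W-(1+i)^{-d/2}ge^{i\varphi/h}\big\|^2\le C\tau^\theta. \tag{3.8}$$
Indeed, the same estimate then holds for $W^*$, and (3.7) gives the lemma.

*Truncation.* Define $W_0$ by restricting each $b_x$ to $\mathcal E(x,\tau/25)$. The discarded part of $b_x$ has norm at most $Ch^{-d/4}(\det H_x)^{1/4}e^{-\tau/(100h)}$. Since $\int_{\mathcal R_\tau}\det H_x\,dx\le|K|$, Minkowski's inequality gives $\|W-W_0\|\le Ch$ for large $N$.

*A bound at every point.* Only points $x$ in
$$X(y)=\{x\in\mathcal R_\tau:\ y\in\mathcal E(x,\tau/25)\}$$
contribute to $W_0(y)$. For such $x$ we have $0.9H_x\le H_y\le1.1H_x$ and $g(x)\le2g(y)$. Comparison with a single Gaussian gives
$$|W_0(y)|\le Cg(y)\qquad\text{for all }y. \tag{3.9}$$

*Asymptotics at regular points.* Let $y\in\mathcal R_t$ with $t\ge C_1\tau$. By (3.4), $\mathcal E(y,\tau/50)\subset X(y)\subset\mathcal E(y,\tau)$. For $x=y+\sqrt t\,H_y^{-1/2}\zeta$, put
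$$\widetilde H(\zeta)=H_y^{-1/2}H_xH_y^{-1/2},\qquad\alpha(\zeta)=\frac{g(x)}{g(y)}\big(\det\widetilde H(\zeta)\big)^{1/2},$$
$$B(\zeta)=\widetilde H(\zeta)+2i\int_0^1\sigma\widetilde H(\sigma\zeta)\,d\sigma .$$
Let $\epsilon=\sqrt{h/t}$. Taylor's formula for $\varphi(y)$ about $x$ and the substitution $\zeta=\epsilon z$ give
$$W_0(y)e^{-i\varphi(y)/h}=\frac{g(y)}{(2\pi)^{d/2}}\int\alpha(\epsilon z)\,e^{-B(\epsilon z)z\cdot z/2}\,dz .$$
The domain of integration contains the ball $|z|^2<\tau/(50h)$.

The functions $\alpha$ and $B$ are bounded in $C^s(B_1)$. Moreover $\alpha(0)=1$, $B(0)=(1+i)\mathrm{Id}$ and $\operatorname{Re}B\ge0.9\,\mathrm{Id}$. For fixed $z$, the function $\zeta\mapsto\alpha(\zeta)e^{-B(\zeta)z\cdot z/2}$ therefore has $C^s$ norm at most $Ce^{-|z|^2/4}$.

Expand this function at $\zeta=0$. The integrand becomes $e^{-(1+i)|z|^2/2}$, plus a term odd in $z$ if $s>1$, plus $O(\epsilon^s|z|^se^{-|z|^2/4})$. The odd term integrates to zero over the ball, and the contributions from outside the ball are $O(h)$. Hence
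$$\big|W_0(y)-(1+i)^{-d/2}g(y)e^{i\varphi(y)/h}\big|\le Cg(y)\big((h/t)^{s/2}+h\big). \tag{3.10}$$

*Summation.* Put $t_j=2^jC_1\tau$. By (3.9) and (3.10), the left side of (3.8) is at most
$$C\mu(\mathcal R_{t_0}^c)+C\sum_{j\ge0}(h/t_j)^s\mu(\mathcal R^c_{t_{j+1}})+Ch^2\le C\tau^\theta,$$
since $\theta<s<2$. ∎

Theorem 3.1 follows from (3.6) and Lemma 3.4, with $a/(a+1)<s<1$.

## 4. Applications

All profiles in this section are soft. Lower bounds hold for large $\beta$, with $c>0$ depending on the profiles.

### 4.1. Splitting a beam

**Theorem 4.1.** *In any dimension, if $\Omega$ is connected and $K$ is not, then*
$$c\beta^{-1/2}\le I_*(\beta)\le I[\beta\varphi]\le\beta^{-1/2+o(1)}.$$

*Proof.* Split $K$ into two disjoint nonempty compact sets. Both carry positive power, so Theorem 2.3 gives the lower bound. The upper bound is (1.1). ∎

### 4.2. Patterns along the optical axis

A *lobe* is a positive multiple of a soft profile on $\mathbb R$ that is first nondecreasing and then nonincreasing. Its *power* is its squared norm.

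**Theorem 4.2.** *Let $d=1$, and let each of $g,G$ be a finite sum of lobes with disjoint supports. If the two lists of powers agree up to order, then $I_*=O(\beta^{-n})$ for every $n$. Otherwise $c\beta^{-1/2}\le I_*\le I[\beta\varphi]\le\beta^{-1/2+o(1)}$.*

*Proof.* Suppose that $\liminf\beta I_*^2=0$. Theorem 2.3 partitions the lobes of $g$ into groups whose total powers are those of the lobes of $G$. By symmetry the reverse also holds. So the numbers of lobes are equal, and the lists agree. Together with (1.1), this proves the second assertion.

For the first assertion, the triangle inequality reduces the problem to a single lobe on each side. We correct the transport phase to all orders.

Let $T=\varphi'$, so that $T'=g^2/G(T)^2$. Let $m(x)$ be the smaller of the powers of $g$ to the left and to the right of $x$. Unimodality gives $m\le Cg^2$. Since $g^{1/a}$ is Lipschitz, also $m\ge c_ag^{2+1/a}$. The same inequalities hold with $G\circ T$ in place of $g$.

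Let $\mathcal A$ be the algebra of smooth functions on $\Omega$ that, with all their derivatives, are $O(m^{-\epsilon})$ for every $\epsilon>0$. Softness gives $g'/g\in\mathcal A$. The inequalities above, with repeated differentiation of the formula for $T'$, give $T',1/T'\in\mathcal A$.

Consider $\phi=\varphi/h+\sum_{j=1}^lh^jb_j$ with real $b_j\in\mathcal A$. We claim that for every $n$, in $L^1$,
$$|\mathcal F_h(ge^{i\phi})|^2=G^2\Big(1+\sum_{j=2}^nh^j\,c_j\circ T^{-1}\Big)+o(h^n), \tag{4.1}$$
where $c_j\in\mathcal A$ are the formal stationary phase coefficients. There is no term of order $h$, because the first correction to the field is imaginary relative to the leading term.

To prove (4.1), put $\eta=h^{2n+2}$. Multiply $g$ by a smooth function of $m/\eta$ that vanishes for $m\le\eta$ and equals $1$ for $m\ge2\eta$. This changes the field by $O(h^{n+1})$ in $L^2$. On the interval $J=\{m\ge\eta/2\}$, the function $1/T'$ and all derivatives of $T$ and of the amplitude are $O(h^{-\epsilon})$.

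For $\xi\in T(J)$, the substitution $\varphi(y)-y\xi+\psi(\xi)=z^2/2$ and its inverse obey the same bounds. The expansion for a quadratic phase therefore holds uniformly, to any order. For the remaining $\xi$, we have $|T(y)-\xi|\ge c_\epsilon h^\epsilon(1+|\xi|)$ on the support of the amplitude, and integration by parts makes the transform negligible. The terms affected by the cutoff have norm $O(h^{n+1-\epsilon})$. This proves (4.1).

Plancherel's theorem now gives $\int c_jg^2=0$. The first two terms of the stationary phase formula show that adding $h^jb$ to $\phi$ leaves $c_2,\dots,c_j$ unchanged and adds $-g^{-2}(g^2b'/T')'$ to $c_{j+1}$. We cancel $c_{j+1}$ by taking
$$b'(x)=\frac{T'(x)}{g(x)^2}\int_{\inf\Omega}^xc_{j+1}\,g^2 .$$
The integral is $O(m^{1-\epsilon})$ at both ends of $\Omega$, so $b\in\mathcal A$. By induction all the coefficients in (4.1) can be cancelled. Finally, $I[\phi]^2\le\big\||\mathcal F_h(ge^{i\phi})|^2-G^2\big\|_{L^1}$. ∎

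### 4.3. Targets with a nonconvex outline

Caffarelli [6] observed that a nonconvex target can tear the transport map. The next theorem shows that it can obstruct every phase mask.

**Theorem 4.3.** *Let $d=2$ and $\Omega=\mathbb D$. Let $K_0$ be compact, $q\notin\widehat K_0$, and $|e|=1$. There is $\delta>0$ such that every soft $G$ supported in $K_0$ with*
$$\Big|\int(\xi-q)\,G^2\Big|+\int|e\cdot(\xi-q)|\,G^2<\delta \tag{4.2}$$
*satisfies*
$$c(\beta\log\beta)^{-1/2}\le I_*(\beta)\le I[\beta\varphi]\le\beta^{-1/2+o(1)}. \tag{4.3}$$
*In particular, let $U$ be a bounded open set with closure $K_0$. If $\widehat K_0$ is not convex, then (4.3) holds for some soft $G$ with $\{G>0\}=U$.*

*Proof.* Suppose the lower bound fails for targets satisfying (4.2) with $\delta\to0$. Apply Theorem 2.4(ii) and pass to a uniform limit. We obtain $v$ subordinate to $\widehat K_0$ with $e\cdot(\nabla v-q)=0$ and $\int g^2(\nabla v-q)=0$.

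Thus $v(x)-q\cdot x=v_1(x\cdot e^\perp)$ for a Lipschitz function $v_1$ on $(-1,1)$. Since $q\notin\widehat K_0$, this function has no local extremum, so it is strictly monotone. That contradicts $\int g^2\,v_1'(x\cdot e^\perp)=0$.

For the last assertion, nonconvexity provides a segment with endpoints in $K_0$ that leaves $\widehat K_0$. Move the endpoints slightly into $U$, and choose $q\notin\widehat K_0$ on the new segment and $e$ normal to it. Take a soft profile with positivity set $U$. Multiply it by a positive smooth function that concentrates its power near the endpoints, in proportions with barycentre $q$. Then (4.2) holds. ∎

### 4.4. Closed and broken rings

Let $A_\delta=\{\xi:\big||\xi|-1\big|\le\delta\}$.

**Theorem 4.4.** *Let $d=2$, and let $g$ be radial and nonincreasing in $|x|$, with $\Omega=\mathbb D$. There is $\delta\in(0,1)$ such that the following holds whenever $K\subset A_\delta$ and $|\int\xi\,G^2|\le\delta$.*

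*(a) If $G$ is radial and unimodal in $|\xi|$, then $c\beta^{-1}\le I_*\le I[\beta\varphi]\le\beta^{-1+o(1)}$.*

*(b) If $K$ does not separate $0$ from infinity, then (4.3) holds.*

Smoothly removing a sufficiently narrow sector from a target in (a), and renormalizing, produces a target in (b).

*Proof. Lower bounds.* In case (b) we have $\widehat K\subset A_\delta$. By Theorem 2.4, both lower bounds follow if, for small $\delta$, every $v$ subordinate to $A_\delta$ satisfies $|\int g^2\nabla v|>\delta$. If this were false, a uniform limit would give $v$ subordinate to the unit circle with $\int g^2\nabla v=0$.

Let $\overline B(x,r)\subset\mathbb D$. For $0<\lambda<1$, the function $v(y)-\lambda(|y-x|^2+\epsilon)^{1/2}$ has no local maximum. Letting $\epsilon\to0$ and $\lambda\to1$, we find $y_+\in\partial B(x,r)$ with $v(y_+)=v(x)+r$. Similarly there is $y_-$ with $v(y_-)=v(x)-r$.

Since $v$ is $1$-Lipschitz, these points are antipodal, and hence unique. Write $y_\pm=x\pm re(x)$. The inequalities
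$$v(y_+)-|y-y_+|\le v(y)\le v(y_-)+|y-y_-|$$
show that $\nabla v(x)=e(x)$. Uniqueness makes $e$ continuous.

The function $v$ has slope $1$ from $y_-$ to $y_+$. So $e$ is constant along this segment, and by continuation along the whole chord of $\mathbb D$. If $e(x)\perp e(0)$, the chords through $x$ and $0$ would cross inside $\mathbb D$, which is impossible. By continuity, $e(x)\cdot e(0)>0$ throughout $\mathbb D$. This contradicts $\int g^2\nabla v=0$.

*Upper bounds.* Case (b) follows from (1.1). In case (a), put $\varrho=|x|$. Then $\xi=\nabla\varphi(x)=T(\varrho)x/\varrho$, where $G^2TT'=g^2\varrho$. Let $m$ be the smaller of the powers of $g$ inside and outside the circle of radius $\varrho$.

Fix $a$, and suppose that $g(x),G(\xi)\ge r^a$. Monotonicity on either side of the maximum and the Lipschitz bounds on $g^{1/a},G^{1/a}$ give
$$cr\varrho^2g(x)^2\le m\le C\varrho^2g(x)^2,\qquad crG(\xi)^2\le m\le CG(\xi)^2 .$$
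The eigenvalues of $H_x$ are $T'$ and $T/\varrho$. Therefore
$$\frac{cr}{\varrho}\le H_x\le\frac C{r\varrho}. \tag{4.4}$$

Apply (4.4) with $r/2$ in place of $r$. A continuity argument shows that the upper bound persists on $B(x,c'r^2\varrho)$, since neither the point nor its image moves by more than a small multiple of $r$. In the same way, $\nabla^2\psi\le C/r$ on $B(\xi,c'r^2)$. Outside these balls we use the linear growth of $\nabla\varphi$ and $\nabla\psi$. This gives
$$\Theta_\varphi(x),\ \Theta_\psi(\xi)\le C/(r^2\varrho).$$

By Lemma 3.3, $x\in\mathcal R_t$ whenever $t\le cr^4|x|$. Choosing $r=t^{1/(a+4)}$, we obtain
$$\mu(\mathcal R_t^c)\le C\big(r^{2a}+t^2r^{-8}\big)\le Ct^{2a/(a+4)}.$$
Lemma 3.4 with $s$ close to $2$ gives $I[\beta\varphi]\le C_a(\log\beta/\beta)^{a/(a+4)}$. Since $a$ is arbitrary, the proof is complete. ∎

## 5. Summary and discussion

In the short wavelength limit, an accurate field must be close to a plane wave on almost every cube of side $1/\beta$. Each cube on which this fails costs at least a multiple of $\beta^{-d}$ in squared error. Splitting a beam forces a hypersurface of such cubes, whereas a closed thin ring forces only a point defect. For every pair of soft profiles, the transport phase costs no more than a hypersurface, up to a factor $\beta^{o(1)}$.

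These laws supply the benchmark for the Gerchberg–Saxton algorithm that was missing in [1]. The algorithm never increases $I$ [16]. In each case of Section 4 with a finite exponent, all iterates started from the transport phase are therefore within a factor $\beta^{o(1)}$ of the global minimum, whether or not they stagnate.

Three questions are not settled here. We have not removed the factors $\beta^{o(1)}$. For profiles that vanish to finite order we do not claim that the exponent in Theorem 3.1 is optimal, and discontinuous profiles lie outside its hypotheses. Finally, Theorem 2.4 gives only a necessary condition for faster decay, so it does not classify all connected planar targets.
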